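# GRAPHICAL VECTOR AUTOREGRESSIONS WITHOUT STABILITY: THE SERIES LENGTH NEEDED FOR GRAPH SELECTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider Gaussian vector autoregressions of dimension $d$ and finite order $p$ whose inverse covariances follow a graph of maximal degree $\Delta$. If every edge has mean squared partial coherence at least $\kappa^2$, the graph can be recovered from one series of length $O(\Delta(p+\log d)/\kappa^2)$ by comparing convex conditional Whittle fits. No condition is placed on the roots of the autoregression or on the eigenvalues of the spectral matrix. For $p,\Delta\ge2$ and $\kappa^2\le1/20$, this length is minimax optimal up to constants when $p\ge\log d$ or when $\Delta$ is fixed, even among stationary processes. If edge strength is instead measured by a Kullback–Leibler information $I\le p/20$, the minimax length for $\Delta\ge2$ and $p\ge\max(2,\log d)$ has order $\Delta p^2/I$.

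*Mathematics Subject Classification.* Primary 62M10; Secondary 62M15, 62H22, 62C20.

*Key words and phrases.* Graphical interaction models, inverse covariances, partial spectral coherence, Whittle likelihood, unit roots, minimax model selection.

## 1. INTRODUCTION

The conditional independence graph of a Gaussian time series joins two components whenever their partial spectral coherence is not identically zero (Dahlhaus 2000). Eichler (n.d., 2006) made the search for this graph a parametric problem by describing graphical vector autoregressions through zeros of their inverse covariances. In the first of these papers he proved that an AIC-type choice of order and graph is asymptotically efficient. That theorem concerns the Kullback–Leibler fit to a fixed process whose spectrum is bounded above and below. It does not say how long a series must be before its graph can be identified.

Later work gives high-dimensional guarantees for the graph or the inverse spectral matrix (e.g. Jung 2015, Tugnait 2022, Deb et al. 2024). These depend on spectral eigenvalue bounds and on the decay of the covariances, and they deteriorate as a root approaches the unit circle. The lower bound of Hannak et al. (2014) involves neither quantity. It has order $\log d/\kappa^2$, where $\kappa$ is the minimal edge strength.

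For independent observations, Misra et al. (2020) showed that no eigenvalue condition is needed and that $O(\Delta\log d/\kappa^2)$ observations suffice. Shen et al. (2026) and Tirukkonda and Dasarathy (2026) learn a static Gaussian graph from Glauber dynamics without mixing assumptions. Simchowitz et al. (2018) estimate autoregressive coefficients without them. These results rest on independent samples or on one-sided innovations. In a graphical vector autoregression the one-sided coefficients need not be sparse. The sparse regression is two-sided, and its errors are serially correlated.

In this paper, we show that neither stability nor spectral bounds are needed. For every Gaussian autoregression of order $p$ with degree at most $\Delta$ and edge strengths at least $\kappa$, a series of length $C\Delta(p+\log d)/\kappa^2$ suffices, where $C$ is an absolute constant. This covers unit-root, cointegrated and explosive processes.

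For $p,\Delta\ge2$ and $\kappa^2\le1/20$, we give a lower bound that matches when $p\ge\log d$ or $\Delta$ is fixed. In the remaining cases our bounds differ by a factor of order at most $\Delta^{1/p}\log\Delta$. The lower bound comes from an effect that independent data do not have. An edge may act only in a narrow frequency band, and the lagged values of $\Delta-1$ other series can conceal about $\Delta p$ Fourier frequencies of that band.

Section 2 defines the model and states the main theorem. Section 3 introduces a conditional Whittle likelihood with a boundary term. Section 4 gives the selection rule, and Section 5 the lower bounds. The lemmas are proved in the appendices. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. GRAPHICAL VECTOR AUTOREGRESSIONS AND EDGE STRENGTH

Let $V=\{1,\dots,d\}$. We observe $X(1),\dots,X(T)$ from a process of the following kind.

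**Assumption 2.1.** For some $p\ge1$ and arbitrary real $d\times d$ matrices $A(1),\dots,A(p)$,
$$X(t)=\sum_{l=1}^pA(l)X(t-l)+\varepsilon(t),\qquad t\ge1 .$$
The $\varepsilon(t)$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma$ non-singular. They are independent of the initial values, which are otherwise arbitrary.

Put $A(0)=-\mathbb 1_d$ and $A(l)=0$ for $l\notin\{0,\dots,p\}$. The inverse covariances and their Fourier series are
$$R^{(i)}(l)=\sum_vA(v)'\Sigma^{-1}A(v+l),\qquad K(\lambda)=\sum_{|l|\le p}R^{(i)}(l)e^{-i\lambda l}.$$
The determinant of the characteristic polynomial is not identically zero. Hence $K(\lambda)$ is nonnegative definite, and positive definite for all but finitely many $\lambda\in[-\pi,\pi]$.

The *graph* $G$ of $X$ contains the edge $a-b$ if and only if $K_{ab}\not\equiv0$. We write $N_a$ for the set of neighbours of $a$. If $X$ is stationary with spectral matrix $f$, then $K=(2\pi f)^{-1}$, $G$ is the conditional independence graph, and $X$ belongs to Eichler's model VAR$(p,G)$. In general, $(R^{(i)}(t-s))_{t,s}$ is the precision matrix of a finite segment of $X$ given the values outside it. So $G$ still describes conditional independence.

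**Definition 2.2** (Edge strength). Let $h_{ab}=|K_{ab}|^2/(K_{aa}K_{bb})$ be the squared partial coherence. We set
$$\kappa_{ab}^2=\frac1{2\pi}\int_{-\pi}^{\pi}h_{ab}(\lambda)\,d\lambda,\qquad I_{ab}=-\frac1{4\pi}\int_{-\pi}^{\pi}\log\bigl(1-h_{ab}(\lambda)\bigr)\,d\lambda .$$

For independent observations, $\kappa_{ab}$ is the absolute partial correlation. For stationary processes, $I_{ab}$ is the Kullback–Leibler information per observation against the conditional independence of $X_a$ and $X_b$.

**Lemma 2.3.** *Under Assumption 2.1, $\kappa_{ab}^2\ge c\min(1,I_{ab}/p)$.*

**Definition 2.4** (Minimax length). Consider all processes that satisfy Assumption 2.1 with given $d$ and $p$, have maximal degree at most $\Delta$, and have $\kappa_{ab}\ge\kappa$ on every edge. Then $T^*_\kappa$ is the least $T$ for which some estimator satisfies $\mathbb P(\hat G\ne G)\le1/3$ for all of them. The length $T^*_I$ is defined in the same way with the condition $I_{ab}\ge I$.

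We write
$$\bar k=\Delta\Bigl(p+\log\frac{ed}\Delta\Bigr).$$

**Theorem 2.5.** *Let $p\ge2$, $2\le\Delta<d$, $0<\kappa^2\le1/20$ and $0<I\le p/20$. Then*
$$\frac{c\,\Delta^{1-1/p}}{\kappa^2}\Bigl(p+\frac{\log(ed/\Delta)}{\log\Delta}\Bigr)\le T_\kappa^*\le\frac{C\bar k}{\kappa^2},\qquad\frac{c\,\Delta^{1-1/p}p^2}{I}\le T_I^*\le\frac{Cp\,\bar k}{I}.$$
*The lower bounds remain true if only stationary processes are admitted. In particular:*

(i) *if $p\ge\log d$, then $T^*_\kappa\asymp\Delta p/\kappa^2$ and $T^*_I\asymp\Delta p^2/I$, with absolute constants;*

(ii) *for fixed $\Delta$, $T^*_\kappa\asymp(p+\log d)/\kappa^2$.*

The proof is completed in Section 5. Two comparisons help to interpret the rates.

First, for independent observations with $d=\Delta+1$, sample partial correlations recover the graph from $O(\Delta+\log d/\kappa^2)$ observations. There the degree and $\kappa^{-2}$ add, whereas in (i) they multiply.

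Second, an edge has $2p+1$ parameters. The balance of bias and variance behind AIC therefore suggests including it once $T$ exceeds a multiple of $p/I$. In case (i), identifying it uniformly over the model takes about $\Delta p$ times as long. This does not conflict with Eichler's theorem, in which the process is fixed.

## 3. MODEL FITTING

Let $n=\lfloor(T-1)/2\rfloor$ and $\lambda_j=2\pi j/T$ for $1\le j\le n$. For $\nu\in V$, define $y_\nu\in\mathbb C^n$ by
$$y_{\nu,j}=T^{-1/2}\sum_{t=1}^TX_\nu(t)e^{-i\lambda_jt}.$$
We identify a function of $\lambda$ with its values at $\lambda_1,\dots,\lambda_n$, and we multiply and divide vectors coordinatewise.

Let $\mathcal P_r$ be the complex span of $e^{-i\lambda l}$, $|l|\le r$. Let $\mathcal Q_r\subset\mathcal P_r$ consist of the real polynomials in $\cos\lambda$ of degree at most $r$. A nonzero polynomial in $\mathcal Q_r$ vanishes at no more than $r$ of the $\lambda_j$. We call $\zeta\in\mathbb C^n$ *standard* if the real and imaginary parts of its coordinates are independent $\mathcal N(0,1/2)$ variables. Finally, $\mathcal F_a$ and $\mathcal F_{ab}$ are the $\sigma$-algebras generated by the observed components outside $\{a\}$ and outside $\{a,b\}$.

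The Fourier ordinates of a persistent series can be far from independent. The next lemma shows that the whole discrepancy is a trigonometric polynomial of low degree. Boundary terms of this kind are familiar from system identification (Pintelon et al. 1997); see also Subba Rao and Yang (2021).

**Lemma 3.1.** *Suppose that Assumption 2.1 holds and $T>6p$. On an enlarged probability space the following hold.*

(i) *For each $a$ there is a standard vector $\zeta$, independent of $\mathcal F_a$, such that*
$$\sum_\nu K_{a\nu}y_\nu-\sqrt{K_{aa}}\,\zeta\in\mathcal P_p .$$

(ii) *For $b\neq a$ put $\delta=K_{aa}K_{bb}-|K_{ab}|^2$. There is a standard vector $\zeta'$, independent of $\mathcal F_{ab}$, such that*
$$\delta y_b+\sum_{\nu\ne a,b}(K_{aa}K_{b\nu}-K_{ba}K_{a\nu})y_\nu-\sqrt{K_{aa}\delta}\,\zeta'\in\mathcal P_{3p}.$$

The boundary polynomial may be very large, and it depends on the noise. We treat it as a free parameter and prove all bounds uniformly in it. As in the pseudo-likelihood method of Besag (1975), we fit one vertex at a time.

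**Definition 3.2** (Local model). A *local model* at $a$ is a vector $M=(r_\nu)_{\nu\in V}$ of nonnegative integers with $r_a\ge1$. Its support is $S(M)=\{\nu\ne a:r_\nu>0\}$. With $s=|S(M)|$, its size is
$$k(M)=\sum_\nu r_\nu+s\log(ed/s),$$
where the last term is zero if $s=0$. Its parameters are the pairs $\theta=(q,u)$ with $q\in\mathcal Q_{r_a}$, all $q_j>0$, and
$$u\in\mathcal U(M)=\mathcal P_{r_a}+\sum_{\nu\in S(M)}\mathcal P_{r_\nu}y_\nu .$$

Note that $\dim\mathcal U(M)\le3k(M)$. The parameter $\theta$ describes $y_{a,j}$ as complex normal with mean $\mu_j=u_j/q_j$ and variance $1/q_j$. The estimate $\hat\theta_M$ minimizes the convex function
$$\mathcal L(q,u)=\sum_{j=1}^n\Bigl(\frac{|q_jy_{a,j}-u_j|^2}{q_j}-\log q_j\Bigr).$$

**Lemma 3.3.** *If Assumption 2.1 holds and $T\ge13k(M)$, then $\hat\theta_M$ exists and is unique almost surely.*

Let $M_a^0$ be the model with $r_\nu=p$ on $\{a\}\cup N_a$ and $r_\nu=0$ elsewhere. We call $M$ *correct* if $M\ge M_a^0$ coordinatewise. The true parameter $\theta_0$ is
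$$q_0=K_{aa},\qquad u_0=q_0y_a-\sqrt{q_0}\,\zeta .$$
By Lemma 3.1(i), $u_0\in\mathcal U(M)$ for every correct $M$. The set $J=\{j:q_{0,j}>0\}$ omits at most $p$ indices, and $u_0$ vanishes outside $J$.

We compare parameters through the squared Hellinger distances of the corresponding normal laws,
$$H_j^2(\theta,\theta')=1-\frac{2\sqrt{q_jq_j'}}{q_j+q_j'}\exp\Bigl(-\frac{q_jq_j'|\mu_j-\mu_j'|^2}{2(q_j+q_j')}\Bigr).$$
Put $H^2=\sum_{j=1}^nH_j^2$ and $H_0^2(\theta)=\sum_{j\in J}H_j^2(\theta,\theta_0)$. The triangle inequality gives
$$H^2(\theta,\theta')\le2H_0^2(\theta)+2H_0^2(\theta')+p,\qquad H_0^2(\theta)\le2H^2(\theta,\theta')+2H_0^2(\theta').\tag{3.1}$$

On $J$ we use the relative coordinates $\rho=q/q_0$ and $m=\sqrt{q_0}(\mu-\mu_0)$. They satisfy
$$\rho m=q_0^{-1/2}u-q_0^{-3/2}qu_0 .\tag{3.2}$$
Treating the cases $\rho_j\in[1/2,2]$ and $\rho_j\notin[1/2,2]$ separately, we also find
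$$c\,\min\{1,(\rho_j-1)^2+|m_j|^2\}\le H_j^2(\theta,\theta_0)\le\min\{1,(\rho_j-1)^2+|m_j|^2\}.\tag{3.3}$$

The logarithm in $\mathcal L$ is unbounded, so we work with the likelihood equations rather than with likelihood values. This leads to the following function.

**Lemma 3.4.** *Let $\zeta\in\mathbb C^J$ be standard. Let $W\subset\mathbb R^J$ and $\mathcal V\subset\mathbb C^J$ be fixed subspaces of dimension at most $D$, where $W$ contains the constants. For $x\ge0$, with probability at least $1-e^{-x}$,*
$$\Phi(\rho,m):=\sum_{j\in J}\Bigl(\frac1{\rho_j}+|m_j|^2+\rho_j|\zeta_j-m_j|^2-|\zeta_j|^2-1\Bigr)\ge\frac14\sum_{j\in J}\min\{1,(\rho_j-1)^2+|m_j|^2\}-C(D+x)$$
*for all positive $\rho\in W$ and all $m$ with $\rho m\in\mathcal V$.*

**Proposition 3.5.** *Suppose that Assumption 2.1 holds, $M$ is correct and $T\ge13k(M)$. For $x\ge0$, with probability at least $1-e^{-x}$,*
$$H_0^2(\hat\theta_M)\le C(k(M)+x).$$

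*Proof.* The derivative of $\mathcal L$ at $\hat\theta_M$ vanishes in every direction of $\mathcal Q_{r_a}\times\mathcal U(M)$. Let $(\rho,m)$ be the coordinates of $\hat\theta_M$. The directions $\theta_0$ and $\hat\theta_M$ give, respectively,
$$\sum_{j\in J}\Bigl(\frac1{\rho_j}+|m_j|^2-|\zeta_j|^2\Bigr)=0,\qquad\sum_{j\in J}\rho_j|\zeta_j-m_j|^2\le n\le|J|+p .$$
Hence $\Phi(\rho,m)\le p$.

By Lemma 3.1(i), $u_0\in\bar u+\mathcal P_p$, where $\bar u=-\sum_{\nu\ne a}K_{a\nu}y_\nu$. Thus $\rho\in W=\mathcal Q_{r_a}/q_0$, and by (3.2)
$$\rho m\in\mathcal V=q_0^{-1/2}\mathcal U(M)+q_0^{-3/2}(\mathcal P_{r_a}\bar u+\mathcal P_{r_a+p}).$$
Both spaces are $\mathcal F_a$-measurable and have dimension at most $Ck(M)$. Now apply Lemma 3.4 conditionally on $\mathcal F_a$, and then (3.3). $\square$

## 4. SELECTION OF THE GRAPH

A model that omits a neighbour cannot come close to the true parameter, whichever other series it uses.

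**Lemma 4.1.** *Suppose that Assumption 2.1 holds and $T>6p$. Let $M$ be a local model at $a$, and let $b\notin S(M)\cup\{a\}$. For $x\ge0$, with probability at least $1-e^{-x}$, every parameter $\theta$ of $M$ satisfies*
$$H_0^2(\theta)\ge cT\kappa_{ab}^2-C(k(M)+p+x).$$

We accept a model if enlarging it hardly changes the fit. This follows the support test of Misra et al. (2020) and the comparison method of Goldenshluger and Lepski (2011). Write $M\vee M'$ for the coordinatewise maximum. Since $s\log(ed/s)$ is increasing and concave on $[0,d]$, we have $k(M\vee M')\le k(M)+k(M')$.

**Definition 4.2** (Selected graph). Fix a number $k$ and, for each $a$, a non-random family $\mathcal M_a$ of local models at $a$ of size at most $k$. Call $M\in\mathcal M_a$ *adequate* if
$$H^2(\hat\theta_M,\hat\theta_{M\vee M'})\le C_0k\qquad\text{for all }M'\in\mathcal M_a .$$
Let $\hat N_a$ be the intersection of the supports of the adequate models, or the empty set if there are none. The graph $\hat G$ contains $a-b$ if $b\in\hat N_a$ or $a\in\hat N_b$.

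**Theorem 4.3.** *There are absolute constants $C_0$ and $C_1\ge26$ with the following property. Suppose that Assumption 2.1 holds, $k\ge\log d$, $T\ge26k$, and $M_a^0\in\mathcal M_a$ for all $a$. Then, with probability at least $1-e^{-k}$, $\hat G$ is a subgraph of $G$ that contains every edge with $T\kappa_{ab}^2\ge C_1k$.*

*Proof.* All the fits exist by Lemma 3.3, and $p\le k(M_a^0)\le k$. Since $\binom ds\le(ed/s)^s$, summing over all local models at $a$ gives
$$\sum_Me^{-2k(M)}\le\sum_{s\ge0}(e^2-1)^{-s-1}<1 .$$
Hence $|\mathcal M_a|\le e^{2k}$.

Take $x=5k$. For every $a$ and $M\in\mathcal M_a$, apply Proposition 3.5 to $M\vee M_a^0$, and apply Lemma 4.1 to $M$ and each $b\notin S(M)\cup\{a\}$. These are at most $d^2e^{2k}\le e^{4k}$ events, so all of them hold with probability at least $1-e^{-k}$. On their intersection, for an absolute constant $C_2$,
$$H_0^2(\hat\theta_{M\vee M_a^0})\le C_2k\qquad\text{for all }a\text{ and all }M\in\mathcal M_a .$$

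Take $C_0=4C_2+1$. By (3.1), $M_a^0$ is adequate, and therefore $\hat N_a\subset N_a$.

Now let $M$ be any adequate model. Choosing $M'=M_a^0$ and using (3.1) gives $H_0^2(\hat\theta_M)\le2(C_0+C_2)k$. If $C_1$ is large enough, Lemma 4.1 then forces $T\kappa_{ab}^2<C_1k$ for every $b\notin S(M)\cup\{a\}$. So each $b$ with $T\kappa_{ab}^2\ge C_1k$ belongs to $\hat N_a$. $\square$

**Corollary 4.4.** *Suppose that Assumption 2.1 holds, $G$ has maximal degree at most $\Delta$ with $1\le\Delta<d$, and $\kappa_{ab}\ge\kappa$ on every edge, where $0<\kappa\le1$. Let $T\ge2C_1\bar k/\kappa^2$.*

(i) *(Known $p$ and $\Delta$.) Take $k=2\bar k$, and let $\mathcal M_a$ contain the models with all $r_\nu\in\{0,p\}$ and $|S(M)|\le\Delta$. Then $\mathbb P(\hat G\ne G)\le e^{-2\bar k}$. The rule requires at most $d^{2\Delta+1}$ convex minimizations, each in $O(\Delta p)$ variables.*

(ii) *(Known $\kappa$ only.) Take $k=T\kappa^2/C_1$, and let $\mathcal M_a$ contain all models of size at most $k$. Then $\mathbb P(\hat G\ne G)\le\exp(-T\kappa^2/C_1)$.*

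*Proof.* The models in (i), which include $M_a^0$, have size at most $2\bar k$. In both cases $\log d\le2\bar k\le k\le T\kappa^2/C_1$. Hence Theorem 4.3 applies and covers every edge. $\square$

## 5. LOWER BOUNDS FOR THE SERIES LENGTH

In this section $p\ge2$, $2\le\Delta<d$ and $0<\beta\le1$. The number $\beta$ is the width of the band in which an edge acts. Let $p'=2\lfloor p/2\rfloor$ and
$$g(\lambda)=\Bigl(4^{-p'}+\bigl(\sin(\lambda/2)/\beta\bigr)^{2p'}\Bigr)^{-1}.$$
Since $1/g\in\mathcal Q_{p'}$ is positive, $g/2\pi$ is the spectral density of a stationary Gaussian AR$(p')$ process $X_b$. A short stretch of $X_b$ can be imitated by the lags of unrelated series.

**Lemma 5.1.** *Let $T\le\Delta^{1-1/p}p/(250\beta)$. There are $\Delta-1$ stationary Gaussian AR$(p')$ processes $X_\nu$, independent of each other and of $X_b$, with the following property. If $Z$ is the matrix with columns $(X_\nu(t-l))_{t=1}^T$, $0\le l<p'$, and $x_b=(X_b(t))_{t=1}^T$, then*
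$$\mathbb P\bigl(\operatorname{dist}(x_b,\operatorname{col}Z)\ge1/10\bigr)\le1/20 .$$

**Theorem 5.2.** *Let $T\le\Delta^{1-1/p}p/(250\beta)$. For every estimator $\hat G$ there is a stationary process satisfying Assumption 2.1 for which $\mathbb P(\hat G\ne G)>1/3$. It has maximal degree at most $\Delta$, and all its edges satisfy $\kappa_{ab}^2\ge\beta/4$ and $I_{ab}\ge\beta p/10$.*

*Proof.* Take the processes of Lemma 5.1. For $\sigma\in\{0,1\}$ and $L>0$, define
$$X_a(t)=\sigma X_b(t)+L\sum_\nu\sum_{l=0}^{p'-1}\gamma_\nu(l)X_\nu(t-l)+\xi(t),$$
where $\xi$ is independent standard Gaussian white noise. Let the remaining $d-\Delta-1$ components be independent Gaussian white noises. For fixed $\gamma$ the system is triangular, so it is a stationary autoregression of order at most $p$. We give the $\gamma_\nu(l)$ independent standard normal priors.

We first compute the edge strengths. On the $\Delta+1$ components involved,
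$$K=\operatorname{diag}\bigl(0,\,1/g,\,(k_\nu)_\nu\bigr)+\alpha^*\alpha,\qquad\alpha=\bigl(1,\,-\sigma,\,(-L\hat\gamma_\nu)_\nu\bigr).$$
Here $1/(2\pi k_\nu)$ is the spectral density of $X_\nu$, and $\hat\gamma_\nu(\lambda)=\sum_l\gamma_\nu(l)e^{-i\lambda l}$. Almost surely, the graph is the clique on $a$ and the vertices $\nu$ if $\sigma=0$, and this clique enlarged by $b$ if $\sigma=1$.

The squared partial coherence of two of these vertices is the product of their weights
$$w_a=1,\qquad w_b=\frac{\sigma g}{1+g},\qquad w_\nu=\frac{L^2|\hat\gamma_\nu|^2}{k_\nu+L^2|\hat\gamma_\nu|^2}.$$
As $L\to\infty$, the squared coherence of every edge therefore increases almost everywhere to a limit that is at least $g/(1+g)$. For $|\lambda|\le\beta$ we have $g\ge2^{2p'-1}\ge\max(8,2^p)$. Consequently
$$\frac1{2\pi}\int\frac g{1+g}\ge\frac{8\beta}{9\pi}>\frac\beta4,\qquad\frac1{4\pi}\int\log(1+g)\ge\frac{\beta p\log2}{2\pi}>\frac{\beta p}{10}.$$
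By monotone convergence, the required strengths hold with prior probability tending to one.

We next compare the two mixtures. The components other than $X_a$ have the same law under both. Given their entire paths, the observed stretch of $X_a$ has law $\mathcal N(\sigma x_b,\mathbb 1_T+L^2ZZ')$. The total variation distance between the mixtures is thus at most
$$\mathbb E\min\Bigl\{1,\tfrac12\bigl(x_b'(\mathbb 1_T+L^2ZZ')^{-1}x_b\bigr)^{1/2}\Bigr\}.$$
As $L\to\infty$, this tends to $\mathbb E\min\{1,\frac12\operatorname{dist}(x_b,\operatorname{col}Z)\}$, which is at most $1/10$ by Lemma 5.1.

The two graphs differ, so under one of the mixtures the error probability is at least $9/20-o(1)$. For large $L$, it therefore exceeds $1/3$ for some process with the required strengths. $\square$

The second bound places the clique ensemble of Wang et al. (2010) in a narrow band.

**Theorem 5.3.** *Put $\ell=\log(ed/\Delta)$. Suppose that $\ell\ge6p\log\Delta$ and $T\le\Delta^{1-1/p}\ell/(12\beta\log\Delta)$. For every estimator there is a stationary process satisfying Assumption 2.1 for which $\mathbb P(\hat G\ne G)\ge1/2$. It has maximal degree $\Delta$, and all its edges satisfy $\kappa_{ab}^2\ge\beta/15$.*

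*Proof.* Let $g_0=\bigl(1+(\sin(\lambda/2)/\beta)^{2p}\bigr)^{-1}$. For $S\subset V$ with indicator vector $e_S$, let $P_S$ be the law of the sample from the stationary process with $K=g_0^{-1}\mathbb 1_d+e_Se_S'$. After an orthogonal change of coordinates, this process consists of independent AR$(p)$ series.

Let $|S|=\Delta+1$. The graph is then the clique on $S$. Its edges have $h_{ab}=g_0^2/(1+g_0)^2$, which is at least $1/9$ for $|\lambda|\le2\beta$. Hence $\kappa_{ab}^2\ge\beta/15$.

In the new coordinates, $P_S$ and $P_\emptyset$ differ in one component only. There $g_0$ is replaced by $g_1=g_0/(1+(\Delta+1)g_0)$, and $g_0/(\Delta+2)\le g_1\le g_0$. Since $g_1\le g_0$, the divergence $\mathrm{KL}(P_S\|P_\emptyset)$ is at most half the logarithm of the ratio of the covariance determinants.

Write each determinant as a product of one-step prediction variances. Each of the first $p$ ratios is at most $\Delta+2$. By Kolmogorov's formula, each later ratio has logarithm
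$$\frac1{2\pi}\int\log\bigl(1+(\Delta+1)g_0\bigr)\le\frac{\lambda_0}\pi\bigl(\log(\Delta+2)+1\bigr),\qquad\lambda_0=\pi\beta(\Delta+1)^{1/(2p)} .$$
Here we used $(\Delta+1)g_0(\lambda)\le(\lambda_0/|\lambda|)^{2p}$ for $|\lambda|>\lambda_0$. As $\Delta+2\le\Delta^2$, it follows that
$$\mathrm{KL}(P_S\|P_\emptyset)+\log2\le(p+2\beta T\Delta^{1/p})\log\Delta+\log2\le\frac\ell4+\frac{\Delta\ell}6 .$$
Since $\ell\ge8$, we also have $\log\binom d{\Delta+1}\ge(\Delta+1)\ell/2$. Fano's inequality gives the assertion. $\square$

*Proof of Theorem 2.5.* The upper bound for $T^*_\kappa$ is Corollary 4.4(i). The upper bound for $T_I^*$ follows from it and Lemma 2.3.

Theorem 5.2 with $\beta=10I/p$ gives the lower bound for $T_I^*$. With $\beta=4\kappa^2$ it gives $T^*_\kappa\ge c\Delta^{1-1/p}p/\kappa^2$. This is the stated bound when $\log(ed/\Delta)<6p\log\Delta$. Otherwise use Theorem 5.3 with $\beta=15\kappa^2$.

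For (i), note that $p\ge\log d$ implies $\Delta^{1/p}\le e$ and $\bar k\le3\Delta p$. Part (ii) is immediate. $\square$

## APPENDIX A. TWO LEMMAS ON LINEAR SPACES

We use three standard facts about Vapnik–Chervonenkis (VC) classes.

- If $f_0$ is fixed and $f$ ranges over a real vector space of functions of dimension at most $D$, the sets $\{f_0+f>0\}$ have VC dimension at most $D$ (Wenocur and Dudley 1981).
- A class of VC dimension at most $D$ has at most $(eN/D)^D$ traces on a set of at most $N$ points, for $N\ge D$ (Sauer's lemma).
- For any probability measure, the $L^2$ covering numbers of such a class at radius $\epsilon\le1$ are at most $(C/\epsilon)^{CD}$ (Haussler 1995).

The first lemma is an instance of the small-ball method of Mendelson (2015).

**Lemma A.1.** *Let $\zeta\in\mathbb C^n$ be standard and $\omega\in[0,1]^n$. Let $W\subset\mathbb R^n$ and $\mathcal Z\subset\mathbb C^n$ be subspaces of dimension at most $D$, where $D\ge1$. With probability at least $1-e^{-x}$, for all positive $\rho\in W$ and all $z\in\mathcal Z$,*
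$$\sum_j\omega_j\,1\{|\zeta_j-z_j/\rho_j|>1/5\}\ge\frac12\sum_j\omega_j-C(D+x).$$

*Proof.* If the $j$th indicator is zero, then the event $E_j=\{|\rho_j\operatorname{Re}\zeta_j-\operatorname{Re}z_j|\le\rho_j/5\}$ occurs. Its probability is at most $2/(5\sqrt\pi)<1/4$.

For fixed $\zeta$, the set of indices at which $E_j$ occurs is defined by two inequalities that are linear in $(\rho,z)$. These sets therefore have VC dimension at most $CD$. Apply symmetrization and Dudley's entropy bound, using the covering estimate for the measure proportional to $\omega_j^2$. This gives
$$\mathbb E\sup_{\rho,z}\sum_j\omega_j\bigl(1_{E_j}-\mathbb P(E_j)\bigr)\le C\Bigl(D\sum_j\omega_j^2\Bigr)^{1/2}.$$
By the bounded differences inequality, the supremum exceeds its mean by more than $(x\sum\omega_j^2)^{1/2}$ with probability at most $e^{-x}$. Since $\omega_j^2\le\omega_j$, the two terms together are at most $\frac14\sum\omega_j+C(D+x)$. $\square$

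The second lemma keeps a factor $\log T$ out of our bounds. The idea of counting objects by showing that each survives a random experiment comes from the counting of cuts and codewords (Karger 1993, Khanna et al. 2024). The leverage estimate in the proof is the one used by Cohen et al. (2015). Related level-set counts in subspaces appear in Tikhomirov (2026).

**Lemma A.2.** *Let $W\subset\mathbb R^n$ be a subspace of dimension at most $D$, and let $s\ge D\ge1$. As $w$ ranges over the vectors in $W$ with $\sum_j\min(1,w_j^2)\le s$, the set $B(w)=\{j:w_j>1\}$ takes at most $\exp(C\sqrt{Ds})$ values.*

*Proof.* Choose one representative $w$ for each value. Choose $\iota>0$ such that $\iota\|w\|^2\le1$ for all representatives. Let $R$ contain each index independently with probability $\alpha=D/(2s)$, and define
$$Q_R(v)=\iota\|v\|^2+\sum_{j\in R}v_j^2,\qquad\tau_j(R)=\sup_{0\ne v\in W}\frac{v_j^2}{Q_R(v)} .$$
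Given $R$, draw $\xi\in W$ with density proportional to $\exp(-Q_R(v)/(2\sigma^2))$, where $\sigma^2=\sqrt{D/s}/32$. Then $\operatorname{var}(\xi_j\mid R)=\sigma^2\tau_j(R)$. Put
$$E=\{j:\tau_j(R)>1\},\qquad F=E\cup\{j:\xi_j>1/2\}.$$

Fix a representative $w$. The set $B^*=\{j:|w_j|>1\}$ has at most $s$ elements, so $R$ avoids it with probability at least $e^{-D}$. Condition on this event.

A trace computation gives $\sum_{j\in R}\tau_j(R)\le D$. The Sherman–Morrison formula gives $\tau_j(R\cup\{j\})\ge\frac12\min(1,\tau_j(R))$. Hence
$$\mathbb E\sum_{j\notin B^*}\min(1,\tau_j(R))\le2\sum_{j\notin B^*}\mathbb E\,\tau_j(R\cup\{j\})=\frac2\alpha\,\mathbb E\sum_{j\in R}\tau_j(R)\le4s .$$
Also $\mathbb EQ_R(w)\le1+\alpha s\le2D$. By Markov's inequality, with conditional probability at least $1/2$,
$$Q_R(w)\le8D\qquad\text{and}\qquad\sum_j\min(1,\tau_j(R))\le20s .$$

Fix such an $R$, and let $\mathcal K=\{v\in W:|v_j|\le1/4\text{ for all }j\notin E\}$. By the symmetry of $\mathcal K$,
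$$\mathbb P(\xi\in w+\mathcal K)\ge e^{-Q_R(w)/(2\sigma^2)}\,\mathbb P(\xi\in\mathcal K).$$
By the inequality of Šidák (1967), the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With Chebyshev's inequality this yields
$$\mathbb P(\xi\in w+\mathcal K)\ge e^{-4D/\sigma^2}\prod_{j\notin E}(1-16\sigma^2\tau_j)\ge e^{-148\sqrt{Ds}} .$$
If $\xi\in w+\mathcal K$, then $B(w)\subset F\subset E\cup\{j:w_j>1/4\}$, and so $|F|\le36s$.

Thus, for each representative, the event $\{B(w)\subset F,\ |F|\le36s\}$ has probability at least $\frac12e^{-149\sqrt{Ds}}$. By Sauer's lemma, at most $(36es/D)^D\le e^{C\sqrt{Ds}}$ of these events occur at once. Summing their probabilities proves the lemma. $\square$

## APPENDIX B. PROOFS

*Proof of Lemma 2.3.* We may assume that $\kappa_{ab}^2\le1/8$. The function $F=-\log(1-h_{ab})=\log(K_{aa}K_{bb}/\delta)$ is a constant plus a signed sum of at most $8p$ functions $\log|e^{i\lambda}-z|$. Up to an additive constant, each of these is the conjugate of a function bounded by $\pi/2$. Its mean oscillation on every arc is therefore at most $C$ (Garnett 1981, Chapter VI). It follows that $F_1=(F-\log2)_+$ has mean oscillation at most $Cp$ on every arc.

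The function $F_1$ vanishes outside $E=\{h_{ab}>1/2\}$, which has normalized measure at most $2\kappa_{ab}^2\le1/4$. Consider the maximal dyadic arcs in which $E$ has density greater than $1/4$. They cover almost all of $E$ and have total measure at most $8\kappa_{ab}^2$. By maximality, $E$ has density at most $1/2$ in each.

So $F_1$ vanishes on at least half of each such arc, and its mean there is at most twice its mean oscillation. Hence $\int F_1\le Cp\kappa_{ab}^2$. Since $F-F_1\le2h_{ab}$, we obtain $I_{ab}\le Cp\kappa_{ab}^2$. $\square$

*Proof of Lemma 3.1.* For $t\ge1$, put
$$\eta(t)=\sum_lR^{(i)}(l)X(t-l)=-\sum_{v=0}^pA(v)'\Sigma^{-1}\varepsilon(t+v).$$
The second expression shows that $\eta$ is stationary and Gaussian, with $\mathbb E\,\eta(t+l)\eta(t)'=R^{(i)}(l)$.

Let $\sum_{l\ge0}\Psi(l)z^l$ be the formal inverse of $-\sum_vA(v)z^v$, and put $\Psi(l)=0$ for $l<0$. Then $X(s)$ is the sum of a function of the initial values and of $\tilde X(s)=\sum_{l=1}^s\Psi(s-l)\varepsilon(l)$. Moreover,
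$$\mathbb E\,\tilde X(s)\eta(t)'=-\sum_v\Psi(s-t-v)A(v)=1\{s=t\}\,\mathbb 1_d .$$
Hence $\eta_a$ is independent of $\mathcal F_a$, and $(\eta_a,\eta_b)$ is independent of $\mathcal F_{ab}$.

For (i), take $Y=\eta_a$, $\phi=K_{aa}$ and $r=p$. For (ii), let $Y$ be $\eta_b$ filtered by $K_{aa}$ minus $\eta_a$ filtered by $K_{ba}$, and take $\phi=K_{aa}\delta$ and $r=3p$. In both cases $\phi\in\mathcal Q_r$ is the Fourier series of the autocovariances of $Y$. Also, $Y$ is a filter of $X$ of half-width at most $r$, whose transfer functions are the coefficients of the $y_\nu$ in the statement.

Consider the $T\times T$ circulant covariance matrix with eigenvalues $\phi(2\pi j/T)$. Its restriction to the times $r<t\le T-r$ is the covariance matrix of $Y$ there, because no lag of size at most $r$ wraps around between two such times. Using independent randomization, extend $(Y(t))_{r<t\le T-r}$ to a Gaussian vector $Y^\circ$ with the circulant covariance. The extension remains independent of the relevant $\sigma$-algebra. Its Fourier transform is $\sqrt\phi$ times a standard vector; where $\phi$ vanishes, we draw the coordinate of that vector afresh.

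The circular version of the filter, applied to $X(1),\dots,X(T)$, agrees with $Y^\circ$ except at the times $1-r,\dots,r$ modulo $T$. The Fourier transform of the difference therefore lies in $\mathcal P_r$. $\square$

*Proof of Lemma 3.3.* The sample has a Lebesgue density, so $y_a$ has a conditional density on $\mathbb C^n$ given $\mathcal F_a$. Suppose that $qy\in\mathcal U(M)$ for some nonzero $q\in\mathcal Q_{r_a}$. Then $y$ has the form $u/q$ outside at most $r_a$ coordinates. Such vectors $y$ lie in finitely many smooth images of sets of real dimension at most
$$(r_a+1)+6k(M)+2r_a\le10k(M)<2n ,$$
so they form a null set.

By compactness, almost surely there is a $c_0>0$ such that $\|qy_a-u\|^2\ge c_0(\max_jq_j)^2$ for all parameters. Furthermore,
$$\mathcal L(q,u)\ge\frac{\|qy_a-u\|^2}{\max_jq_j}-\sum_j\log q_j .$$
On a sublevel set of $\mathcal L$, the $q_j$ are therefore bounded above and away from zero, and $u$ is bounded. So a minimizer exists. Strict convexity of $-\log$ determines $q$ uniquely, and then $u$ is unique as well. $\square$

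*Proof of Lemma 3.4.* Put $s(\rho)=\sum_j\min\{1,(\rho_j-1)^2\}$. For an integer $l\ge1$, let $\mathcal B_l$ be the family of sets $\{j:\rho_j>200\}$ with $\rho\in W$ and $s(\rho)\le lD$. Lemma A.2, applied to $w=(\rho-1)/199$, gives $|\mathcal B_l|\le\exp(C_3D\sqrt l)$.

Let $t=t_l=x+(C_3+4)D\sqrt l$. For fixed $l$ and $B\in\mathcal B_l$, each of the following statements fails with probability at most $e^{-t}$.

(a) $\sum_{j\in B}1\{|\zeta_j-m_j|>1/5\}\ge|B|/2-Ct$ for all admissible $(\rho,m)$. This is Lemma A.1.

(b) $\sum_{j\in B}|\zeta_j|^2\le2|B|+2t$. This follows from $\mathbb E\exp(|\zeta_j|^2/2)=2$.

(c) $\sum_{j\notin B}\bigl(2\operatorname{Re}(\bar\zeta_jv_j)-|v_j|^2/200\bigr)\le Ct$ for all $v\in\mathcal V$. The supremum is $200$ times the squared norm of a projection of $\zeta$ of rank at most $D$, which is bounded as in (b).

(d) $\bigl|\sum_{j\notin B}w_j(|\zeta_j|^2-1)\bigr|\le C(\sqrt{lDt}+t)$ for all $w\in W$ with $\max_{j\notin B}|w_j|\le200$ and $\sum_{j\notin B}w_j^2\le200^2lD$. The restrictions of these $w$ form a symmetric convex body of dimension at most $D$. It has a $1/2$-net in its own norm with at most $5^D$ points. The supremum is at most twice the maximum over the net, to which Bernstein's inequality applies.

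Since $\sum_l4|\mathcal B_l|e^{-t_l}\le e^{-x}$, we may assume that all these statements hold. Given $(\rho,m)$, take $l=\lfloor s(\rho)/D\rfloor+1$, $B=\{j:\rho_j>200\}$ and $v=\rho m$.

For $j\in B$, the summand of $\Phi$ is at least $8\cdot1\{|\zeta_j-m_j|>1/5\}-|\zeta_j|^2-1$. By (a) and (b), these summands total at least $|B|-Ct_l$.

For $j\notin B$, the summand equals
$$\frac{(\rho_j-1)^2}{\rho_j}+|m_j|^2+(\rho_j-1)(|\zeta_j|^2-1)+\frac{|v_j|^2}{\rho_j}-2\operatorname{Re}(\bar\zeta_jv_j).$$
Its first term is at least $\frac12\min\{1,(\rho_j-1)^2\}$. Using (c), and (d) with $w=\rho-1$, we conclude that
$$\Phi(\rho,m)\ge\frac12\sum_j\min\{1,(\rho_j-1)^2+|m_j|^2\}-C\bigl(\sqrt{lDt_l}+t_l\bigr).$$
We have $t_l=x+C\sqrt{D\cdot lD}$. Two uses of the inequality between arithmetic and geometric means bound the last term by $lD/4+C(D+x)$. Finally, $lD\le s(\rho)+D$, and $s(\rho)$ is at most the sum in the last display. $\square$

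*Proof of Lemma 4.1.* We work on $J'=\{j:\delta(\lambda_j)>0,\ K_{ab}(\lambda_j)\ne0\}$, which is a subset of $J$. By Lemma 3.1, there are $\mathcal F_{ab}$-measurable vectors $f_1,f_2$ such that
$$u_0\in-K_{ab}y_b+f_1+\mathcal P_p,\qquad y_b\in\sqrt{q_0/\delta}\,\zeta'+\delta^{-1}(f_2+\mathcal P_{3p}).$$
Put $f=f_1-K_{ab}f_2/\delta$ and $r=r_a$. Substitution into (3.2) shows that $\rho m-\rho K_{ab}\delta^{-1/2}\zeta'$ belongs to
$$q_0^{-1/2}\mathcal U(M)+q_0^{-3/2}\bigl(\mathcal P_rf+\mathcal P_{r+p}+K_{ab}\delta^{-1}\mathcal P_{r+3p}\bigr).$$
This space has dimension at most $C(k(M)+p)$. It is $\mathcal F_{ab}$-measurable because $b\notin S(M)$. Hence
$$m=K_{ab}\delta^{-1/2}(\zeta'-z/\rho),$$
where $z$ lies in an $\mathcal F_{ab}$-measurable space of the same dimension. Since $|K_{ab}|^2/\delta\ge h_{ab}$ and $h_{ab}\le1$,
$$\min(1,|m_j|^2)\ge\frac{h_{ab}(\lambda_j)}{25}\,1\{|\zeta_j'-z_j/\rho_j|>1/5\}.$$
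Apply Lemma A.1 conditionally on $\mathcal F_{ab}$, with $W=\mathcal Q_r/q_0$. Together with (3.3), it gives, with probability at least $1-e^{-x}$ and for all $\theta$,
$$H_0^2(\theta)\ge c\sum_{j\in J'}h_{ab}(\lambda_j)-C(k(M)+p+x).$$

It remains to compare the sum with an integral. The function $h_{ab}$ is rational in $\cos\lambda$ of degree at most $2p$ and takes values in $[0,1]$, so it extends continuously. Unless it is constant, it takes each value at most $2p$ times on $[0,\pi]$. Its total variation there is thus at most $2p$. Since $\pi-\lambda_n\le2\pi/T$,
$$\sum_{j=1}^nh_{ab}(\lambda_j)\ge T\kappa_{ab}^2/2-2p-1 .$$
Passing to $J'$ loses at most another $2p$, because $\delta$ is a nonzero polynomial in $\mathcal Q_{2p}$. $\square$

*Proof of Lemma 5.1.* Let $N=(\Delta-1)p'$, and choose distinct frequencies $\omega_1,\dots,\omega_{N/2}\in(0,\beta]$. Let $\mathcal S\subset\mathbb R^T$ be spanned by the sequences $\cos(\omega_lt)$ and $\sin(\omega_lt)$. We first show that $x_b$ is close to $\mathcal S$.

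Put $\bar\lambda=\max(|\lambda|,\beta)$ and $\Lambda=2N/(eT)$. For each $t$, interpolate $\lambda\mapsto e^{i\lambda(t-(T+1)/2)}$ by a polynomial at the $N$ nodes $\pm\omega_l$. As a sequence in $t$, the interpolant lies in the complexification $\mathcal S_{\mathbb C}$. By the Hermite–Genocchi formula, the error is at most $(T\bar\lambda/2)^N/N!\le(\bar\lambda/\Lambda)^N$. Since $N\ge p'$,
$$\operatorname{dist}^2\bigl((e^{i\lambda t})_{t=1}^T,\mathcal S_{\mathbb C}\bigr)\le T\min\{1,(\bar\lambda/\Lambda)^{2p'}\}.$$
Also $g(\lambda)\le(\pi\beta/\bar\lambda)^{2p'}$. The spectral representation of $X_b$ now gives
$$\mathbb E\operatorname{dist}^2(x_b,\mathcal S)\le\frac T{2\pi}\int_{\mathbb R}\Bigl(\frac{\pi\beta}{\max(|\lambda|,\Lambda)}\Bigr)^{2p'}d\lambda\le N\Bigl(\frac{5\beta T}N\Bigr)^{2p'} .$$
We have $N\ge\Delta p/3$ and $2p'\ge p$, so
$$N^{1-1/(2p')}\ge\Delta^{1-1/p}p/5\ge50\beta T .$$
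The expectation is therefore at most $10^{-4}$. By Markov's inequality, $\mathbb P(\operatorname{dist}(x_b,\mathcal S)\ge1/10)\le1/100$.

We now realize $\mathcal S$ approximately by lagged autoregressions. Divide the $\omega_l$ into $\Delta-1$ blocks of size $p'/2$. For $0<\varrho<1$, let $X_\nu$ have innovation variance $1-\varrho$ and characteristic polynomial
$$\prod_{l\in\text{block }\nu}(1-2\varrho\cos(\omega_l)z+\varrho^2z^2).$$
As $\varrho\uparrow1$, concentration of the Poisson kernel shows that the spectral measure of $X_\nu$ converges weakly to a measure consisting of positive atoms at the points $\pm\omega_l$ of its block. On any finite time interval, $X_\nu$ thus converges in law to a sum of sinusoids with almost surely nonzero amplitudes. By the Vandermonde determinant, $p'$ consecutive lags of this sum span all the sinusoids of the block.

Hence $Z$ converges in law to a matrix whose column space is almost surely $\mathcal S$. The set of pairs $(x,Z)$ with $\operatorname{dist}(x,\operatorname{col}Z)<1/10$ is open. By the portmanteau theorem, the assertion holds for $\varrho$ close enough to one. $\square$

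## REFERENCES

- Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* **24**, 179–195.
- Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*.
- Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika* **51**, 157–172.
- Deb, N., Kuceyeski, A. and Basu, S. (2024). Regularized estimation of sparse spectral precision matrices. arXiv:2401.11128.
- Eichler, M. (n.d.). Graphical interaction models for time series: parameter estimation and model selection. Manuscript, The University of Chicago.
- Eichler, M. (2006). Fitting graphical interaction models to multivariate time series. *Uncertainty in Artificial Intelligence*. arXiv:1206.6839.
- Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press, New York.
- Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics* **39**, 1608–1632.
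- Hannak, G., Jung, A. and Görtz, N. (2014). On the information-theoretic limits of graphical model selection for Gaussian time series. arXiv:1403.0740.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A* **69**, 217–232.
- Jung, A. (2015). Learning the conditional independence structure of stationary time series: a multitask learning approach. *IEEE Transactions on Signal Processing* **63**. arXiv:1404.1361.
- Karger, D. R. (1993). Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. *Symposium on Discrete Algorithms*.
- Khanna, S., Putterman, A. and Sudan, M. (2024). Code sparsification and its applications. *Symposium on Discrete Algorithms*.
- Mendelson, S. (2015). Learning without concentration. *Journal of the ACM* **62**, Article 21.
- Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*. arXiv:1703.04886.
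- Pintelon, R., Schoukens, J. and Vandersteen, G. (1997). Frequency domain system identification using arbitrary signals. *IEEE Transactions on Automatic Control* **42**, 1717–1720.
- Shen, E., Wu, T., Majid, M. and Moitra, A. (2026). Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.
- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* **62**, 626–633.
- Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *Conference on Learning Theory*.
- Subba Rao, S. and Yang, J. (2021). Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain. *Annals of Statistics* **49**, 2774–2802.
- Tikhomirov, K. (2026). Level-set entropy and sparse randomized embeddings. arXiv:2607.23017.
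- Tirukkonda, V. and Dasarathy, G. (2026). Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559.
- Tugnait, J. K. (2022). On sparse high-dimensional graphical model learning for dependent time series. *Signal Processing* **197**. arXiv:2111.07897.
- Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *IEEE International Symposium on Information Theory*.
- Wenocur, R. S. and Dudley, R. M. (1981). Some special Vapnik–Chervonenkis classes. *Discrete Mathematics* **33**, 313–318.
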